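# BUY OR SKIP: THE EXACT HARM–GAIN EXPONENT OF A PAID GAUSSIAN SOURCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Money spent on a synthetic source cannot be spent on real labels. We ask how much a source of unknown bias can help if, for every bias, risk may exceed the full-budget real-only risk by at most a fraction $\epsilon$. The model is estimation of a $d$-dimensional Gaussian mean under squared loss, with known isotropic noise and divisible sample counts. A source label costs $c>0$ real labels, and gain is measured when the source is unbiased on a fixed $k$-dimensional subspace. For fixed $d,k,c$ with $cd<k$, the best gain over all adaptive policies and estimators has exact order $\epsilon^\lambda$, where $\lambda\in(0,1)$ solves an explicit equation in Kummer's function. Zero harm therefore forces zero gain in every dimension. A square-root stopping boundary with James–Stein shrinkage attains the optimal order in $O(\log^2(1/\epsilon))$ batches. A fixed pilot followed by one more source batch gains only $O(\epsilon)$. When $d$ grows with $c$ fixed and $k/d\to r>c$, any fixed gain strictly between zero and the limiting oracle gain has doubly exponentially small least harm, and we determine the inner exponential rate.

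## 1 INTRODUCTION

A learner can find out whether a simulator is accurate only by paying for some of its output. If the simulator is poor, its labels can be dropped, but the real labels that the same money would have bought are gone. A guarantee about the purchase must therefore compare with a learner who never bought the source.

Contrast-first calibration (Anonymous, 2026) isolates this difficulty. Its reference gate protects against the all-real predictor after the source bank has been paid for. Its localized oracle bound charges for the pilot, but leads to a pilot that takes a constant share of the budget. That paper notes that neither result justifies the initial purchase. We determine how good a guarantee for that decision can be.

**A worked example in the plane.** Let $d=2$, let a source label cost $0.01$ real labels, and allow a worst-case relative risk increase of $\epsilon$. A bank of fixed size can take only about an $\epsilon$ share of the budget, so even an unbiased source gains $O(\epsilon)$.

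Now start with a purchase of that order, and keep buying until the standardized disagreement between source and real labels reaches about $2.35$. Then shrink the estimated bias by about $6\%$. A moderately biased source is dropped only after an expenditure much larger than $\epsilon$, but the shrinkage repays that expenditure on average. An unbiased source survives to a constant share of the budget with probability of order $\epsilon^{\lambda}$, where $\lambda\approx0.17$. This is also the order of the gain, and no policy has a smaller exponent. If one coordinate must be corrected using real labels, the optimal exponent is about $0.59$.

**Results.** We work in the Gaussian model of Section 2, with known variances, divisible counts and fixed correction subspaces. Theorem 1 gives matching bounds on the gain for every fixed dimension, rank and positive price. Corollary 2 attains the optimal exponents simultaneously over a fixed menu. Proposition 3 shows that a fixed pilot with one further source batch cannot have an exponent below one. Theorem 4 finds the doubly exponential rate in high dimension.

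**Relation to earlier work.** Doing well at a point under a cap on maximum risk is the problem of Hodges & Lehmann (1952) and Bickel (1983). Armstrong et al. (2024) develop a related adaptation theory for possibly biased estimators. In these works the data are already available. In that situation, shrinkage gives positive gain at zero harm in three or more dimensions (Green & Strawderman, 1991). We show that any positive price removes this possibility, and we identify what replaces it. The survival exponents of square-root boundaries are classical (Breiman, 1967; Shepp, 1967; DeLong, 1981). Our contribution is to find the boundary that pays for itself and to prove that no acquisition policy improves on its order. Appendix E gives further comparisons and credits the proof techniques.

## 2 TWO STREAMS AND ONE BUDGET

The target $f\in\mathbb R^d$ and the source bias $b\in\mathbb R^d$ are unknown and unrestricted. A real batch of size $n>0$ costs $n$ and reveals a mean distributed as $N(f,I/n)$. A source batch costs $cn$ and reveals a mean distributed as $N(f+b,I/n)$. Batch noises are independent, and sizes may be any positive reals. Unequal known noise levels are absorbed by taking $c>0$ to be the ratio of costs per unit precision.

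A *policy* chooses each stream and batch size using past observations and private randomness. It spends at most $B$ and returns an arbitrary estimate $\widehat f$. Its number of batches has a deterministic bound, which may be as large as desired. Write $R(f,b)=\mathbb E\|\widehat f-f\|^2$. The full-budget real-only mean has risk $d/B$.

**What is compared.** As in Anonymous (2026), a recipe is an orthogonal projector $P$: it retains the source on the range of $P$ and corrects it elsewhere. Let $k=\operatorname{rank}P\ge1$, and define

$$
\mathrm{harm}=\sup_{f,b}\Big\{\frac{R(f,b)}{d/B}-1\Big\},\qquad
\mathrm{gain}=\inf_{f,\ b:\,Pb=0}\Big\{1-\frac{R(f,b)}{d/B}\Big\}.
$$

Let $g^*(\epsilon)$ be the supremum of the gain over policies with harm at most $\epsilon$. The projector enters only the definition of gain and does not restrict the estimator. Rescaling counts and parameters converts a policy to any other budget without changing its harm or gain.

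**The special function.** Write $M(\alpha,\beta,x)=\sum_{j\ge0}(\alpha)_jx^j/((\beta)_jj!)$ for Kummer's function, where $(\alpha)_j$ is the rising factorial. It solves $xM''+(\beta-x)M'=\alpha M$. Throughout,

$$
\beta=k/2,\qquad \gamma=k-cd,\qquad \kappa_\mu=\beta-1+\mu,
$$

$$
\phi_\mu(x)=M(-\mu,\beta,x)=1-\mu\sum_{j\ge1}\frac{(1-\mu)_{j-1}}{j!}\frac{x^j}{(\beta)_j}.\tag{1}
$$

For $0<\mu\le1$, the function $\phi_\mu$ decreases from $1$ to $-\infty$ on $[0,\infty)$. Let $x_\mu$ be its zero.

## 3 THE EXPONENT OF THE INITIAL PURCHASE

**Theorem 1 (The harm–gain frontier).** *In the model of Section 2, if $cd\ge k$, then $g^*\equiv0$. If $cd<k$, there is a unique $\lambda\in(0,1)$ with $k-2+2\lambda>0$ and*

$$
M\Big(-\lambda,\ \frac k2,\ \frac{(k-2+2\lambda)^2}{2cd}\Big)=0.\tag{2}
$$

*For a constant $C$ depending only on $d,k,c$,*

$$
C^{-1}\epsilon^\lambda\le g^*(\epsilon)\le C\epsilon^\lambda\qquad(0\le\epsilon\le1).
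$$

*As $\epsilon\downarrow0$, this order is attained with $O(\log^2(1/\epsilon))$ batches.*

At the price $c=0.01$, the exponents for $k=d=1,2,3$ are approximately $0.56$, $0.17$ and $4\times10^{-6}$.

*Proof idea.* Every policy reduces to a rule that observes a Brownian motion with drift $\theta=Pb$, stops at a time $\tau$, reports a vector $A$, and loses $\|A-\tau\theta\|^2-\gamma\tau$.

A square-root boundary with survival exponent $\mu$ satisfies a version of Stein's identity in which $k-2$ becomes $k-2+2\mu$. Shrinkage then saves $(k-2+2\mu)^2/(2x_\mu)$ per unit of source precision, while the forgone real labels cost $cd$. Equation (2) equates the two.

For the converse, we put a power prior on $\theta$. The resulting posterior loss, weighted by the likelihood ratio, lies above a Kummer martingale and touches it only on this boundary. Optional stopping then bounds every policy. Appendices A and B give the proofs.

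**Algorithm 1: buy while the two streams agree**

Take $B=1$. The parameters are $\mu\in(\lambda,1)$, $t_0,\eta\in(0,1/2]$ and $0<\delta\le T\le t_0/8$. Appendix B.3 chooses them, with $\delta$ proportional to $\epsilon$ and a random deadline $T$.

1. **Anchor.** Buy $t_0$ real labels, with mean $\overline Y_0$. For source count $s$ and running source mean $\overline Z_s$, define $u=st_0/(s+t_0)$ and $X_u=uP(\overline Z_s-\overline Y_0)$.
2. **Screen.** Buy the source up to $u=\delta$. Set $\iota=1$ with probability $\phi_\mu(\|X_\delta\|^2/(2\delta))_+$. Otherwise set $\iota=0$ and $\sigma=\delta$, and go to step 4.
3. **Continue.** Repeatedly multiply the source count by $1+\eta$, interpolating each batch by a simulated Brownian bridge. Stop once the path contains a time $u\ge\delta$ with $\|X_u\|^2\ge2x_\mu u$ or $u=T$. Call the first such time $\sigma$, and discard the later path.
4. **Finish.** Let $s$ be the source count at $\sigma$. Raise the real count to $t=1-(c+\eta)s$, with pooled mean $\overline Y_t$. With $p=\kappa_\mu/x_\mu$, return

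$$
\widehat f=\overline Y_t+\frac{s}{s+t}\Big\{P(\overline Z_s-\overline Y_t)-(1-p\iota)\frac{X_\sigma}{\sigma}\Big\}.
$$

**Several sources and corrections.** Suppose source $h$ has price $c_h$ and bias $b_h$. Harm is now the worst case over $f$ and all biases. The gain of a recipe $(h(i),P_i)$ is the worst case subject only to $P_ib_{h(i)}=0$.

**Corollary 2 (A fixed menu).** *Fix $K$ recipes with $0<c_{h(i)}d<\operatorname{rank}P_i$, and let $\lambda_i$ be their exponents from (2). For all sufficiently small $\epsilon$, one policy with harm at most $\epsilon$ has gain at least $C^{-1}\epsilon^{\lambda_i}$ for every $i$. No policy with that harm has gain above $C\epsilon^{\lambda_i}$ for any $i$. The constant depends on the dimension, prices and menu.*

## 4 ONE PILOT COMPARED WITH REPEATED PURCHASES

The pooled protocol of Anonymous (2026) buys a fixed pilot and then one more batch from the selected source. A frozen bank of fixed size is a special case. No change of score, certificate or final estimator gives these protocols the optimal exponent.

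**Proposition 3 (The limit of one pilot).** *Let $cd<k$. Suppose a policy buys a source batch of deterministic size, followed by at most one further source batch. Its real purchases and estimator are unrestricted. If its harm is at most $\epsilon$, its gain is at most $4k\epsilon/c^2$.*

The separation is larger in high dimension. Fix $c\in(0,1)$ and let $d\to\infty$ with $k/d\to r\in(c,1]$. An oracle that knows $Pb=0$ has limiting gain (Appendix D)

$$
g_0=1-\Big(\sqrt{cr}+\sqrt{(1-c)(1-r)}\Big)^2.
$$

Let $\epsilon_d(g)$ be the infimum of the harm over all policies with gain at least $g$.

**Theorem 4 (Doubly exponential harm).** *In this regime, for every fixed $0<g<g_0$,*

$$
\frac1k\log\log\frac1{\epsilon_d(g)}\longrightarrow\Lambda(r/c),\qquad \Lambda(z)=\frac{z-1-\log z}{2}.
$$

*Proof idea.* Equation (2) gives $\lambda=\exp\{-k\Lambda(r/c)+o(k)\}$. The first purchase can therefore be doubly exponentially small while an unbiased source still survives with probability near one. A survivor is tested once more and, if it passes, receives nearly the oracle allocation.

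**Table 1:** Bounds against the full-budget real-only risk, for $0<cd<k$.

| Result | Policies and regime | Conclusion |
|---|---|---|
| Theorem 1 | All policies; fixed $d,k,c$ | Best gain has order $\epsilon^\lambda$ |
| Proposition 3 | Fixed pilot and one further source batch | Gain $g$ requires harm at least $c^2g/(4k)$ |
| Theorem 4 | All policies; $k/d\to r>c$; fixed $g\in(0,g_0)$ | Least harm is $\exp(-e^{k\Lambda(r/c)+o(k)})$ |

## 5 DISCUSSION

A no-harm guarantee relative to data already paid for cannot be extended to the full budget while keeping any positive gain. It can be extended approximately, at a much better rate than one pilot allows, and (2) gives that rate.

The impossibility bounds also cover policies restricted to whole batches. The constructions need a first source batch of size about $\epsilon B$, so with indivisible labels they apply only at sufficiently large budgets. This restriction is severe in Theorem 4. There, the price of the smallest available batch will usually far exceed the statistical limit. We have not optimized the constants in Theorem 1. Unknown variance, and gain measured on a subspace learned from the source, remain outside the results.

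## AI USE STATEMENT

The results, proofs and text were produced by an AI system. The quoted numerical values are rounded evaluations of (1) and (2), and no proof depends on them.

## A THE BOUND FOR EVERY POLICY

Identify the range of $P$ with $\mathbb R^k$. Under $\mathbb P_\theta$, let $X_u=u\theta+W_u$, where $W$ is a standard Brownian motion in $\mathbb R^k$. The filtration $(\mathcal F_u)$ also contains independent randomization.

### A.1 THE EXPONENT IS WELL DEFINED

By (1) and the implicit function theorem, $x_\mu$ is continuous in $\mu$. Also $x_1=\beta$, and $x_\mu\to\infty$ as $\mu\downarrow0$.

Kummer's equation reads $(x^\beta e^{-x}\phi_\mu')'=-\mu x^{\beta-1}e^{-x}\phi_\mu$. If $\mu<\nu\le1$ and $x_\mu\le x_\nu$, it gives

$$
x_\mu^\beta e^{-x_\mu}\phi_\mu'(x_\mu)\phi_\nu(x_\mu)=(\nu-\mu)\int_0^{x_\mu}x^{\beta-1}e^{-x}\phi_\mu\phi_\nu\,\mathrm dx .
$$

The left side is nonpositive and the right side is positive. Hence $x_\mu$ is strictly decreasing.

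It follows that $2\kappa_\mu^2/x_\mu$ increases continuously and strictly from $0$ to $k$ on $((1-\beta)_+,1]$. When $0<cd<k$, exactly one $\lambda$ in this interval satisfies

$$
2\kappa_\lambda^2=cd\,x_\lambda,\tag{3}
$$

and $\lambda<1$. This is (2). In particular, $x_\lambda>\beta$.

### A.2 REDUCTION TO A STOPPING PROBLEM

**Lemma 5 (One Brownian motion suffices).** *Suppose a policy has harm less than $\epsilon$ and gain greater than $g$. There are a stopping time $\tau\le1$ and an $\mathcal F_\tau$-measurable vector $A$ such that*

$$
J(\theta):=\mathbb E_\theta\big[\|A-\tau\theta\|^2-\gamma\tau\big]
$$

*satisfies $J(\theta)\le d\epsilon$ for all $\theta$, and $J(0)\le-dg$.*

*Proof.* Rescale the policy to budget $1-\ell$. For small $\ell>0$, its risk is at most $d(1+\epsilon)$ everywhere and at most $d(1-g)$ when $Pb=0$. Make it spend any leftover budget on real labels, which it may ignore.

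Fix $\theta$, draw $f\sim N(0,I/\ell)$, and set $b=\theta-(I-P)f$. Then $Pb=\theta$, and the source mean is $Pf+\theta$. At any stage, let $s$ be the source count and let $t$ be $\ell$ plus the real count. Let $S$ be the sum of the projected batch means, weighted by their sizes. Put

$$
w=\frac{s}{s+t},\qquad m=\frac{st}{s+t}.
$$

Given the history, $Pf$ has law $N(S/(s+t)-w\theta,\ I/(s+t))$. The component $(I-P)f$ is independent of it, with variance $1/t$ per coordinate and a law free of $\theta$.

Consider a next batch of size $n$. Its projected mean minus $S/(s+t)$ has conditional law $N(\alpha\theta,vI)$, where $v=1/n+1/(s+t)$. Here $\alpha=-w$ for a real batch and $\alpha=1-w$ for a source batch. In both cases, direct subtraction shows that the batch increases $m$ by $\alpha^2/v$. We can therefore generate this vector as

$$
(v/\alpha)\,(X_{m+\alpha^2/v}-X_m).
$$

If $\alpha=0$, generate it from the independent randomization. Generate the unprojected components in the same way. This reproduces the law of the history under every $\theta$, by a rule that does not use $\theta$. Each value of $m$ is determined at the previous one, so it is a stopping time.

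At the end, $t+cs=1$, and so $w\ge tw=m$. Thus $\tau=w$ is a stopping time. Put $A=S/(s+t)-P\widehat f$. The conditional expected loss is at least

$$
\frac{k}{s+t}+\frac{d-k}{t}+\|A-\tau\theta\|^2.\tag{4}
$$

Finally, $1/(s+t)=1-(1-c)\tau$ and $1/t=1+cs/t\ge1+c\tau$. The expectation of (4) is therefore at least $d+J(\theta)$. ∎

If $\gamma\le0$, then $J(0)\ge0$, so no policy has positive gain. The real-only mean has zero harm and zero gain, which proves the first assertion of Theorem 1.

From now on $\gamma>0$, and hence $c<1$. Lemma 5 gives $g\le\mathbb E_0\tau$. It suffices to bound $\mathbb E_0\tau$ under the condition $J\le d\epsilon$. The strict inequalities in the lemma, and the case of zero harm, are then handled by taking limits.

### A.3 A TANGENT INEQUALITY

Write $a=1-\lambda$, $\kappa=\kappa_\lambda=\beta-a>0$ and $\phi=\phi_\lambda$. Define

$$
H(x)=M(a,\beta,x),\qquad q=H'/H,\qquad V=kq+2xq',
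$$

$$
K_0=2\kappa+cd\,\frac{1-2\lambda}{\lambda},\qquad F=H\,(V-\gamma)+K_0\phi .
$$

The function $V$ is the Laplacian of $z\mapsto\log H(\|z\|^2/2)$ on $\mathbb R^k$, evaluated at $x=\|z\|^2/2$.

**Lemma 6 (Contact at one radius).** *On $[0,\infty)$, we have $|\phi|\le H/a$ and $V\le k/a$. Moreover $F\ge0$, with equality only at $x_\lambda$.*

*Proof.* Comparing power-series coefficients gives, for $x>0$,

$$
xH'=(x-\kappa)H+\kappa\phi,\qquad H'>\frac a\beta H,\qquad -\frac\lambda aH\le\phi<H.
$$

The last relation gives $|\phi|\le H/a$. Put $y=1-\phi/H$. The three relations imply

$$
q=1-\kappa y/x,\qquad 0<y<x/\beta,\qquad y\le1/a.
$$

Kummer's equation gives $xq'=a-(\beta-x)q-xq^2$. Substituting for $q$ yields

$$
V=2a+2\kappa y-\frac{2\kappa^2y^2}{x},\qquad xy'=\lambda y+(1-y)(x-\kappa y).\tag{5}
$$

In particular, $V\le2a+2\kappa/a\le k/a$.

Define $L=a-(1-2\lambda)y$ and $\Gamma=xL/y^2$. By (3) and (5),

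$$
F=\frac{cd}{\lambda}\,\frac{Hy^2}{x}\,(\Gamma-\lambda x_\lambda).\tag{6}
$$

At $x_\lambda$ we have $y=1$, $L=\lambda$ and $\Gamma=\lambda x_\lambda$. Differentiate $\Gamma$, using (5) and $L-\lambda=(1-2\lambda)(1-y)$:

$$
y^2\Gamma'=L-(L+a)\frac{xy'}{y}=(1-y)\Big\{a(1-2\lambda)-(L+a)\Big(\frac xy-\kappa\Big)\Big\}.
$$

We have $x/y-\kappa>a$. Whenever $L\ge0$, the expression in braces is therefore less than $a(1-2\lambda)-a^2=-a\lambda<0$.

On $(0,x_\lambda)$ we have $0<y<1$, so $L$ lies between $a$ and $\lambda$ and is positive. Thus $\Gamma$ strictly decreases there. On $(x_\lambda,\infty)$ we have $y>1$, so $\Gamma$ strictly increases while $L>0$. At a first zero of $L$ we would have $\Gamma=0$, contradicting this increase. Hence $\Gamma>\lambda x_\lambda$ for all positive $x\ne x_\lambda$.

Equation (6) proves the claim for $x>0$. At the origin, $F(0)=2a-\gamma+K_0=cd\,a/\lambda>0$. ∎

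### A.4 PROOF OF THE UPPER BOUND IN THEOREM 1

Suppose $J\le d\epsilon$, where $0<\epsilon\le1$. Put $n=u+\epsilon$ and $x=\|X_u\|^2/(2n)$. Let $\pi$ be the measure on $\mathbb R^k$ of total mass $\epsilon^{-a}$ with density proportional to $\|\theta\|^{2a-k}e^{-\epsilon\|\theta\|^2/2}$. Then

$$
\int e^{\theta^\top X_u-u\|\theta\|^2/2}\,\pi(\mathrm d\theta)=n^{-a}H(x).\tag{7}
$$

To check this, average $e^{\theta^\top X}$ over the sphere $\|\theta\|=\rho$, obtaining $\sum_j(\rho\|X\|/2)^{2j}/(j!(\beta)_j)$. Then integrate term by term, using

$$
\int_0^\infty\rho^{2a+2j-1}e^{-n\rho^2/2}\,\mathrm d\rho=(a)_j(2/n)^{j}\,n^{-a}\int_0^\infty\rho^{2a-1}e^{-\rho^2/2}\,\mathrm d\rho .
$$

The process (7) is a mixture of likelihood ratios, and hence a $\mathbb P_0$-martingale. Differentiating its logarithm twice in $X_u$ shows that the posterior covariance of $\theta$ has trace $V(x)/n$. In particular, $V\ge0$.

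By Itô's formula and Kummer's equation, $n^\lambda\phi(x)$ is a $\mathbb P_0$-local martingale. For $u\le1$, Lemma 6 bounds its absolute value by $2/a$ times (7). Optional stopping therefore applies to it.

Now evaluate $n$ and $x$ at $\tau$. The posterior mean minimizes squared loss. Also $\tau^2/n\ge n-2\epsilon$ and $\tau\le n$. Consequently,

$$
\begin{aligned}
d\epsilon^\lambda\ge\int J\,\mathrm d\pi
&\ge\mathbb E_0\big[n^{-a}H\,\{\tau^2V/n-\gamma\tau\}\big]\\
&\ge\mathbb E_0\big[n^\lambda H\,(V-\gamma)\big]-\frac{2k}{a}\epsilon^\lambda
=\mathbb E_0[n^\lambda F]-\Big(K_0+\frac{2k}a\Big)\epsilon^\lambda .
\end{aligned}\tag{8}
$$

Choose $\bar x\in(\beta,x_\lambda)$, and let $F_{\min}=\min_{[0,\bar x]}F>0$. Every $x\ge0$ satisfies $x\ge\bar x\{1-F(x)/F_{\min}\}$. Wald's identity gives $\mathbb E_0[nx]=\beta\,\mathbb E_0\tau\le\beta\,\mathbb E_0n$. Together these imply

$$
(\bar x-\beta)\,\mathbb E_0n\le\bar x\,\mathbb E_0[nF]/F_{\min}.
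$$

Since $n\le2$, we have $n\le2n^\lambda$. Inequality (8) now gives

$$
\mathbb E_0\tau\le\frac{2\bar x\,(d+K_0+2k/a)}{(\bar x-\beta)F_{\min}}\ \epsilon^\lambda.\tag{9}
$$

This proves the upper bound. ∎

## B A POLICY THAT ATTAINS THE EXPONENT

Fix $\mu\in(\lambda,1)$, and put

$$
p=\kappa_\mu/x_\mu\in(0,1),\qquad \Delta=2\kappa_\mu^2/x_\mu-cd .
$$

By Appendix A.1, $0<\Delta<k$ and $2p^2x_\mu\le k$.

### B.1 A STEIN IDENTITY FOR THE SQUARE-ROOT BOUNDARY

Apply the stopping rule of Algorithm 1 to a Brownian motion $X$ with drift $\theta$, using a deterministic deadline $T$. Let $A=(1-p\iota)X_\sigma$. For $u\ge\delta$, let $\mathcal E_u$ be the event that $\iota=1$ and the boundary is not reached during $[\delta,u]$. Write $N_u=N_u(\theta)=\mathbb P_\theta(\mathcal E_u)$.

**Lemma 7 (Survival and risk).** *For $\xi\sim N(0,I_k)$,*

$$
N_u(\theta)=(\delta/u)^\mu\ \mathbb E\,\phi_\mu\big(\|\xi+\sqrt u\,\theta\|^2/2\big)_+ .\tag{10}
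$$

*For every $\theta$,*

$$
\mathbb E_\theta\big[\|A-\sigma\theta\|^2-\gamma\sigma\big]\le8d\delta-\Delta\int_\delta^TN_u\,\mathrm du-4pTN_T.\tag{11}
$$

*Proof.* The law of the past given $X_u$ does not depend on $\theta$, so we compute it under $\mathbb P_0$. The time inversion $\widetilde X_v=vX_{1/v}$ is a Brownian motion, and $\|\widetilde X_v\|^2/(2v)=\|X_{1/v}\|^2/(2/v)$.

Start at $v=1/u$ inside the boundary. Stop the local martingale $v^\mu\phi_\mu(\|\widetilde X_v\|^2/(2v))$ at the boundary or at $v=1/\delta$. It is bounded and vanishes on the boundary. At $v=1/\delta$, it equals $\delta^{-\mu}$ times the screening probability. Optional stopping gives

$$
\mathbb P(\mathcal E_u\mid X_u)=(\delta/u)^\mu\,\phi_\mu\big(\|X_u\|^2/(2u)\big)_+ .
$$

Both sides vanish if $X_u$ is not inside the boundary. Taking expectations under $\mathbb P_\theta$ proves (10).

Equation (10) shows that $u^\mu N_u$ is a smooth function of $\sqrt u\,\theta$. Hence $\theta^\top\nabla_\theta N_u=2u\,\partial_uN_u+2\mu N_u$. Put $m(\theta)=\mathbb E_\theta(\sigma-\delta)=\int_\delta^TN_u\,\mathrm du$. Integration by parts gives

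$$
\theta^\top\nabla m=2TN_T-2\delta N_\delta-2(1-\mu)m .
$$

Differentiating the likelihood ratio gives $\nabla m=\mathbb E_\theta[(\sigma-\delta)W_\sigma]$, because $\sigma$ is bounded. Now write $X_\sigma=W_\sigma+\sigma\theta$ and apply optional stopping between $\delta$ and $\sigma$:

$$
\begin{aligned}
\mathbb E_\theta[\iota X_\sigma^\top W_\sigma]
&=\mathbb E_\theta[\iota X_\delta^\top W_\delta]+km+\theta^\top\nabla m\\
&=(k-2+2\mu)\,m+2TN_T+\mathbb E_\theta[\iota X_\delta^\top W_\delta]-2\delta N_\delta .
\end{aligned}\tag{12}
$$

Wald's identity and the definition of the boundary also give

$$
\mathbb E_\theta[\|W_\sigma\|^2-\gamma\sigma]=cd(\delta+m),\qquad
\mathbb E_\theta[\iota\|X_\sigma\|^2]\le2x_\mu(\delta+m),\qquad
\big|\mathbb E_\theta[\iota X_\delta^\top W_\delta]\big|\le\delta\sqrt{2kx_\mu}.
$$

Expand $\|A-\sigma\theta\|^2=\|W_\sigma-p\iota X_\sigma\|^2$ and substitute these relations and (12). The coefficient of $m$ is $cd-4p\kappa_\mu+2p^2x_\mu=-\Delta$. The coefficient of $TN_T$ is $-4p$. The coefficient of $\delta$ is at most $cd+2p^2x_\mu+2p\sqrt{2kx_\mu}+4p\le8d$. ∎

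### B.2 RETURNING TO THE FINITE BUDGET

For use in Appendix D, allow Algorithm 1 to set aside a further amount $2h$ on $\mathcal E_T$, where $0\le h\le T$. Its final real count is then

$$
t=1-cs-\omega,\qquad \omega=\eta s+2h\mathbf 1_{\mathcal E_T}.
$$

**Lemma 8 (Risk of Algorithm 1).** *The policy is feasible and uses $O(1+\eta^{-1}\log(1/\delta))$ batches. There is an absolute constant $C_0$ such that, for all $f,b$ and with $N_u=N_u(Pb)$,*

$$
R(f,b)-d\le C_0d\delta+\int_\delta^T\Big(\frac{C_0d}{t_0}\,u+2\eta d-\Delta\Big)N_u\,\mathrm du-(4pT-2hd)N_T.\tag{13}
$$

*Proof.* The law of a Brownian bridge does not depend on the drift. Interpolation therefore produces an exact Brownian path for the source sum. At most $\eta s$ source labels are discarded, and $c<1$, so the budget is respected.

We have $s=\sigma/(1-\sigma/t_0)\in[\sigma,2\sigma]$ and $\omega\le3\sigma$. Hence $t\ge1-5\sigma>1/2\ge t_0$, so the final real purchase is possible. The batch count follows from geometric growth.

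For $s\le s'$, the covariance of $\overline Z_s-\overline Y_0$ and $\overline Z_{s'}-\overline Y_0$ is $(1/s'+1/t_0)I$. It follows that $X$ in step 1 is a Brownian motion with drift $\theta=Pb$. Letting $s\to\infty$ extends it to $[0,t_0]$, with $W_{t_0}=-t_0P(\overline Y_0-f)$. At the stopping time,

$$
P\,\frac{t_0(\overline Y_0-f)+s(\overline Z_s-f-b)}{s+t_0}=-\frac{W_{t_0}-W_\sigma}{t_0}.
$$

By the strong Markov property, this vector has law $N(0,I/(s+t_0))$ given $\mathcal F_\sigma$. The later real noise and the unprojected real noise are independent of it and of $\mathcal F_\sigma$. With $w=s/(s+t)$, the conditional risk of $\widehat f$ is therefore

$$
Q=\frac k{s+t}+\frac{d-k}t+\frac{w^2}{\sigma^2}\|A-\sigma\theta\|^2.\tag{14}
$$

Below, $C$ denotes absolute constants. The inequality $1/(1+v)\le1-v+2v^2$ holds for $v\ge-1/2$. It bounds the first two terms of (14) by $d-\gamma\sigma+d\omega+Cd\sigma^2$. Also $w^2/\sigma^2\le1+C\sigma/t_0$. Thus

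$$
Q-d\le\|A-\sigma\theta\|^2-\gamma\sigma+d\omega+\frac C{t_0}\big(d\sigma^2+\sigma\|A-\sigma\theta\|^2\big).
$$

We have $\|A-\sigma\theta\|^2\le2\|W_\sigma\|^2+2k\sigma$. The Burkholder–Davis–Gundy inequality gives $\mathbb EW_{\sigma,i}^4\le C\,\mathbb E\sigma^2$ for each coordinate $i$. By Cauchy–Schwarz, $\mathbb E[\sigma\|W_\sigma\|^2]\le Ck\,\mathbb E\sigma^2$. Finally,

$$
\mathbb E\sigma^2=\delta^2+2\int_\delta^TuN_u\,\mathrm du,\qquad
\mathbb E\omega\le2\eta\Big(\delta+\int_\delta^TN_u\,\mathrm du\Big)+2hN_T.
$$

Taking expectations and using (11) and $\delta\le t_0$ proves (13). ∎

### B.3 PROOF OF THE LOWER BOUND IN THEOREM 1

Let $p_0=\kappa_\lambda/x_\lambda$ and $T_0=\min\{1/16,\ p_0/(C_0d)\}$. For small $\epsilon>0$, choose

$$
\delta=\frac{\epsilon}{C_0},\qquad \mu=\lambda+\frac1{\log(1/\delta)},\qquad \eta=\frac{\Delta}{2d},\qquad t_0=\frac12,\qquad h=0.
$$

Since $x_\mu\le x_\lambda$, we have $p\ge p_0$ and $\Delta\ge4p_0(\mu-\lambda)$. The number of batches is therefore $O(\log^2(1/\epsilon))$.

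Draw $T$ uniformly from $[\delta,T_0]$, independently of the data. The random deadline lets the last term of (13) pay for the integral. Indeed, the average of the integral is at most $(2p_0/T_0)\int_\delta^{T_0}uN_u\,\mathrm du$, and the average of $4pTN_T$ is at least twice this quantity. Hence

$$
R(f,b)-d\le d\epsilon-\frac{2p_0}{T_0}\int_\delta^{T_0}uN_u(Pb)\,\mathrm du .
$$

In particular, the harm is at most $\epsilon$.

By (10), $N_u(0)\ge e^{-1}\delta^\lambda\,\mathbb E\phi_\mu(\|\xi\|^2/2)_+$ for $u\le1$. The expectation has a positive limit as $\mu\downarrow\lambda$. The gain is thus at least $c'\epsilon^\lambda-\epsilon$ for some $c'=c'(d,k,c)>0$. Since $\lambda<1$, this proves the lower bound for small $\epsilon$. Monotonicity of $g^*$ extends it to $\epsilon\le1$. ∎

## C MENUS AND ONE-PILOT PROTOCOLS

**Proof of Corollary 2.** For the upper bound on recipe $i$, set $b_h=-f$ for every $h\ne h(i)$. Those sources are pure noise and can be simulated by a single-source policy, so Theorem 1 applies.

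For the lower bound, choose a recipe uniformly at random and run its policy from Theorem 1. The harm is at most $\epsilon$. The gain for recipe $i$ is at least $C^{-1}\epsilon^{\lambda_i}/K-\epsilon$, and $\lambda_i<1$. ∎

**Proof of Proposition 3.** In the construction of Lemma 5, $\tau=w(s)$, where $w(s)=s/(1+(1-c)s)$ is increasing. Let $w_1=w(s_1)$, where $s_1$ is the deterministic pilot size. Then $\tau\ge w_1$.

Until the second source batch is ordered, we have $s\le s_1$ and $t\le1-cs$, so $m=st/(s+t)\le w_1$. The final source count is known when that batch is ordered, or when the policy ends without it. Hence $\tau$ is $\mathcal F_{w_1}$-measurable.

Average $J\le d\epsilon$ over $\theta\sim N(0,I/v)$. The posterior covariance is $I/(\tau+v)$, so

$$
d\epsilon\ge\mathbb E\Big[\frac{k\tau^2}{\tau+v}-\gamma\tau\Big]\ge cd\,\mathbb E\tau-kv,
$$

where $\mathbb E$ refers to the mixture. Letting $v\downarrow0$ gives $w_1\le\epsilon/c$.

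Now take $v=k\epsilon/c$. Then $\mathbb E\tau\le2k\epsilon/c^2$. On $\mathcal F_{w_1}$, the density of the mixture relative to $\mathbb P_0$ is at least $(1+w_1/v)^{-k/2}\ge e^{-1/2}$. Therefore $\mathbb E_0\tau\le4k\epsilon/c^2$. ∎

The pure-noise argument above extends this bound to each recipe in a bank of several sources.

## D THE HIGH-DIMENSIONAL RATE

When $t+cs=1$, we have $c(s+t)+(1-c)t=1$. Cauchy–Schwarz then gives

$$
\frac k{s+t}+\frac{d-k}t\ge\Big(\sqrt{ck}+\sqrt{(1-c)(d-k)}\Big)^2.
$$

By (4), with $\ell\downarrow0$, this bounds the worst-case risk over $Pb=0$ from below at budget one. Since $cd<k$, equality holds for a fixed allocation with $s>0$, taking $t=0$ when $k=d$. Pooling the streams on the range of $P$ attains this risk when $Pb=0$, and adds at most $\|Pb\|^2$ otherwise. Call this the *oracle design*. Its gain tends to $g_0$.

### D.1 THE SIZE OF THE EXPONENT

**Lemma 9 (Large rank).** *Let $k\to\infty$ and $x/\beta\to z>1$. Uniformly in $0<\mu\le1/2$,*

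$$
1-\phi_\mu(x)=\mu\exp\{k\Lambda(z)+o(k)\}.
$$

*Consequently, any sequence $\mu\in(0,1)$ with $x_\mu/\beta\to z$ satisfies $\log(1/\mu)=k\Lambda(z)+o(k)$.*

*Proof.* Let $\Sigma(x)=\sum_{j\ge1}x^j/(\beta)_j$. Its terms peak at $j=\lceil x-\beta\rceil$ and at least halve at each step once $j\ge2x$. The sum is thus within a factor $O(k)$ of its largest term. By a Riemann sum, the logarithm of that term is

$$
\beta\int_0^{z-1}\log\frac z{1+v}\,\mathrm dv+o(k)=k\Lambda(z)+o(k).
$$

For $\mu\le1/2$, the extra coefficient $(1-\mu)_{j-1}/j!$ in (1) lies in $[1/(2j^2),1]$. This proves the first claim.

If $x_\mu/\beta\to z$, the first claim shows that eventually $\phi_{1/2}(x_\mu)<0$, and hence $\mu<1/2$. Applying it to $\phi_\mu(x_\mu)=0$ proves the second claim. ∎

### D.2 THE HARM CANNOT BE SMALLER

By (3), $x_\lambda/\beta\to r/c$. Lemma 9 gives $\log(1/\lambda)=k\Lambda(r/c)+o(k)$, so $K_0\sim cd/\lambda$ grows exponentially.

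Take $\bar x=\beta+1$ in (9). The terms of $\Sigma(\bar x)$ are at most $3$ and decay geometrically beyond $j=2\bar x$, so $\Sigma(\bar x)=O(k)$. For large $k$, on $[0,\bar x]$ we therefore have

$$
H\le1+\Sigma(\bar x)=O(k),\qquad \phi\ge1-\lambda\Sigma(\bar x)\ge\tfrac12 .
$$

Since $V\ge0$, it follows that $F\ge K_0\phi-kH\ge K_0/4$ on this interval. Also $d+K_0+2k/a\le2K_0$.

By (9), a policy with gain at least $g$ and harm at most $\epsilon<1$ satisfies $g\le16(\beta+1)\epsilon^\lambda$. Hence

$$
\log\frac1{\epsilon_d(g)}\le\frac1\lambda\log\frac{16(\beta+1)}g=\exp\{k\Lambda(r/c)+o(k)\}.
$$

### D.3 ATTAINING THE RATE

**Parameters.** Fix $z\in(1,r/c)$, and choose $\mu$ so that $x_\mu=z\beta$. For large $d$ we have $\mu\in(\lambda,1)$, and $\Delta/d\to r/z-c>0$. Choose the following constants, all independent of $d$:

- $D\in(0,1]$ with $\Delta\ge4Dd$ for large $d$;
- $g_1\in(g,g_0)$;
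- $t_0\in(0,1/4]$ with $(1-g_0)/(1-2t_0)<1-g_1$;
- $T=\min\{t_0/8,\ Dt_0/C_0,\ (g_1-g)/8\}$ and $h=DT/8$.

Put $\eta=\Delta/(4d)$ and $\delta=T\exp\{-1/(k\mu)\}$. By Lemma 9, $\delta\to0$. Since $N_u$ is nonincreasing in $u$, (13) gives, for large $d$,

$$
R(f,b)-d\le C_0d\delta-\tfrac14DT\,d\,N_T(Pb).\tag{15}
$$

**Testing the survivors.** Modify the policy on $\mathcal E_T$, before its final real purchase. Use the amount set aside to buy fresh real and source batches of size $h$. Their projected difference is $U\sim N(\theta,2I/h)$, where $\theta=Pb$. The test passes if

$$
\|U\|^2-2k/h\le g_1d/4.
$$

If it fails, finish as before without using these batches. If it passes, discard all data and run the oracle design with budget $1-2t_0$. This is feasible, because at most $t_0+5T\le2t_0$ has been spent.

After a pass, the risk is at most $(1-g_1)d+\|\theta\|^2$ for large $d$. The conditional risk it replaces is at least $d/(1+s)\ge(1-2T)d$, by (14). The test noise is independent of all other data. The modification therefore changes the risk by at most

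$$
N_T(\theta)\ \mathbb P_\theta(\text{pass})\ \big\{\|\theta\|^2-(g_1-2T)d\big\}.\tag{16}
$$

**Harm.** If $\|\theta\|^2\le g_1d/2$, then (16) is nonpositive. Otherwise, the test statistic has mean $\|\theta\|^2$ and variance $8k/h^2+8\|\theta\|^2/h$, and a pass requires a deviation of at least $\|\theta\|^2/2$. Chebyshev's inequality gives

$$
\|\theta\|^2\,\mathbb P_\theta(\text{pass})\le\frac{64}{g_1h^2}+\frac{32}h .
$$

This constant is less than $DTd/4$ for large $d$. The negative term in (15) thus absorbs (16), uniformly in $\theta$. The harm is at most $C_0\delta$.

**Gain.** Let $\theta=0$. Chebyshev's inequality shows that the test passes with probability tending to one. For $1<z'<z$, Lemma 9 gives $\phi_\mu(z'\beta)\to1$, while $\mathbb P(\|\xi\|^2/2\le z'\beta)\to1$. Since $(\delta/T)^\mu=e^{-1/k}$, equation (10) gives $N_T(0)\to1$. By (15) and (16), the gain is at least $g_1-2T-o(1)$, which exceeds $g$ for large $d$.

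We conclude that $\epsilon_d(g)\le C_0\delta$. By Lemma 9,

$$
\log\log\frac1{\epsilon_d(g)}\ge k\Lambda(z)+o(k).
$$

Letting $z\uparrow r/c$ and combining with Appendix D.2 proves Theorem 4. ∎

## E COMPARISON WITH EARLIER THEOREMS

**Paid pooling.** Anonymous (2026) supplies the two-stream cost model, the projector recipes, and the distinction between the same-paid-data and full-budget baselines. Its certificates are high-probability statements conditional on a paid bank, and our bounds do not contradict them. Its expected-risk theorem is an upper bound for one selector. Theorem 1 gives matching bounds over all policies for the purchase decision left open there.

**Combining biased and unbiased data.** Bickel (1983), Green & Strawderman (1991) and Armstrong et al. (2024) take the design as given. Epanomeritakis & Viviano (2026) choose an experimental design in advance, under proportional regret against an oracle that knows a bias bound. Harding et al. (2026) derive minimax sampling plans for costly sources that differ in group composition. Here the biased observations are bought adaptively, and risk is capped relative to not buying them.

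**Sequential shrinkage.** Natarajan & Strawderman (1985) use James–Stein savings to stop sampling early, and Ghosh et al. (1987) prove domination of the sample mean under sequential sampling. Both concern a single unbiased stream. The idea of exchanging shrinkage gains for observations comes from this line of work. Identity (12) gives the rate of that exchange on a square-root boundary.

**Techniques.** Kummer martingales and their role in square-root exit times are due to the work of Breiman (1967), Shepp (1967) and DeLong (1981). Davis (1976) used tangent special functions to prove sharp inequalities for stopped Brownian motion, and Lemma 6 follows that strategy for a posterior loss. Likelihood-ratio mixtures such as (7) follow Robbins & Siegmund (1970). Power priors and Gaussian integration by parts are standard in shrinkage theory (Stein, 1981). To our knowledge, equation (2), the matching bounds, and the rate in Theorem 4 are new.
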